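# A SHORT CONVERGENCE PROOF FOR THE THOAI–YAMAMOTO–YOSHISE METHOD FOR PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem for the branch and bound method of Thoai, Yamamoto and Yoshise. The theorem says that if the program has an optimal solution and the division process is exhaustive, then every accumulation point of an infinite sequence of iterates is globally optimal. The proof rests on one observation: the relaxations over a polytope allow the $j$th multiplier to be positive only when the polytope meets the $j$th coordinate hyperplane. One argument then covers both relaxations and all exhaustive divisions. It also avoids a passage to nested subsequences in the 2002 proof, which an example shows is not always possible.

## 1. Introduction

The subject of this article is the method of Thoai, Yamamoto and Yoshise [6, 7] for the global solution of mathematical programs with linear complementarity constraints. The method divides the space of slack variables into polytopes, solves a relaxation on each, and refines a polytope with the smallest bound. Its main result is the convergence theorem [6, Theorem 4.3].

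In [6] the proof is written out for simplices and one of two relaxations. It uses a monotonicity lemma for the bounds, makes an auxiliary multiplier vector converge at each vertex, passes to a nested subsequence of simplices, and takes a limit in a bilinear equation. We know of no proof outside [6, 7]. Our numbering and comparisons refer to [6], as we have not seen the full text of the journal version [7].

The proof below needs none of those four steps. It uses instead the fact that if nested compact sets all meet a hyperplane, then so does their intersection. The theorem is obtained with no additional assumption, and no result of [6] is used.

Several ingredients are classical. Exhaustive division goes back to [5]. Following an infinite branch of a finitely branching tree is König's argument [4]. Both this device and the lower bound argument are standard in branch and bound theory, see [3, Chapter IV]. Enforcing complementarity by fixing variables to zero underlies methods such as [1, 2, 8]. Our contribution is to notice that the relaxations of [6] amount to such a fixing rule, and to derive convergence from it.

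Section 2 states the problem, and Section 3 identifies the feasible sets of the relaxations. Section 4 describes the algorithm and proves the theorem. Section 5 gives the example concerning nested subsequences.

## 2. Problem Formulation

Let $Z\subset\mathbb R^n$ and $\Omega\subset\mathbb R^{n+p}$ be closed, let $f:\mathbb R^{n+p}\to\mathbb R$ be continuous, and let $B\in\mathbb R^{p\times n}$ and $b\in\mathbb R^p$. The program with linear complementarity constraints is

$$
\text{(PC)}\qquad
\begin{aligned}
\min\quad & f(z,\lambda)\\
\text{s.t.}\quad & z\in Z,\quad (z,\lambda)\in\Omega,\\
& Bz+b\le 0,\quad \lambda\ge 0,\quad \lambda^\top(Bz+b)=0.
\end{aligned}
$$

The method introduces the slack vector $w=-Bz-b$ and confines it to a polytope $W\subset\mathbb R^p_+$. Write $x=(z,\lambda,w)$ and define the closed set

$$
\Gamma=\{x : z\in Z,\ (z,\lambda)\in\Omega,\ Bz+w+b=0,\ \lambda\ge0,\ w\in W\}.
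$$

The problem to be solved is then

$$
\text{(P)}\qquad \min\{f(z,\lambda) : x\in\Gamma,\ \lambda^\top w=0\},
$$

and its optimal value is denoted by $f^*$. If $W$ contains the slack vector of some optimal solution of (PC), every optimal solution of (P) gives one of (PC).

In [6] the sets $Z$ and $\Omega$ are also convex and $Z$ is bounded. These properties help in constructing $W$ and solving the subproblems, but the convergence proof does not need them.

## 3. Relaxation Problems

For a polytope $S\subset W$ with vertices $s^1,\dots,s^\pi$, the first relaxation of [6] is

$$
(\mathrm P_1(S))\qquad
\begin{aligned}
\min\quad & f(z,\lambda)\\
\text{s.t.}\quad & x\in\Gamma,\\
& w=\textstyle\sum_i\beta_is^i,\quad \sum_i\beta_i=1,\quad \beta\ge0,\\
& \lambda=\textstyle\sum_i\lambda^i,\quad \sum_i(s^i)^\top\lambda^i=0,\quad \lambda^1,\dots,\lambda^\pi\in\mathbb R^p_+.
\end{aligned}
$$

For a rectangle $S=\{w:\underline s\le w\le\overline s\}\subset W$, the second is

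$$
(\mathrm P_2(S))\qquad \min\{f(z,\lambda) : x\in\Gamma,\ w\in S,\ \lambda^\top\underline s=0\}.
$$

In either case let $F(S)$ be the set of triples $x$ that occur in feasible solutions. Put $H_j=\{w\in\mathbb R^p:w_j=0\}$.

**Lemma 3.1.** *For either relaxation, $x\in F(S)$ if and only if $x\in\Gamma$, $w\in S$, and*

$$
S\cap H_j\ne\emptyset\quad\text{for every $j$ with }\lambda_j>0. \tag{3.1}
$$

*Proof.* In $(\mathrm P_2(S))$ the terms of $\lambda^\top\underline s$ are nonnegative. Their sum vanishes exactly when $\underline s_j=0$ for every $j$ with $\lambda_j>0$, which is (3.1).

In $(\mathrm P_1(S))$ the constraints on $\beta$ say only that $w\in S$. The products $s^i_j\lambda^i_j$ are nonnegative with sum zero, so all vanish. If $\lambda_j>0$, then $\lambda^i_j>0$ for some $i$, and hence $s^i\in S\cap H_j$.

Conversely, assume (3.1). For each $j$ with $\lambda_j>0$, the minimum of the $j$th coordinate over $S$ is zero and is attained at a vertex $s^{i(j)}$. Set $\lambda^{i(j)}_j=\lambda_j$ for these $j$, and set all other entries of $\lambda^1,\dots,\lambda^\pi$ to zero. These vectors satisfy the last line of $(\mathrm P_1(S))$. □

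**Remark 3.2.** The two relaxations therefore coincide on rectangles, and $(\mathrm P_1(S))$ can be solved without the $\pi p$ auxiliary multipliers. The lemma also shows that $S'\subset S$ implies $F(S')\subset F(S)$. This gives the monotonicity statements [6, Lemma 3.2 and Theorem 3.3(iii)], although we shall not need them.

## 4. The Algorithm

### 4.1. Global Optimization Algorithm (GOA)

For each polytope $S$ that it generates, the algorithm of [6] solves one of the relaxations, obtaining a minimizer $x(S)\in F(S)$ and its value $\mu(S)$. We put $\mu(S)=+\infty$ if $F(S)$ is empty. As in [6], running the algorithm presupposes that the feasible relaxations it meets have minimizers. Ties may be broken arbitrarily.

⟨⟨Initialization⟩⟩ Put $\mathcal R_1=\{W\}$ and solve the relaxation on $W$.

⟨⟨Iteration $k$⟩⟩

(i) Select $S^k\in\mathcal R_k$ with the least value of $\mu$. Put $\mu^k=\mu(S^k)$ and $x^k=(z^k,\lambda^k,w^k)=x(S^k)$.

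(ii) Let $\gamma^k$ be the least objective value among the minimizers computed so far that are feasible for (P), or $+\infty$ if there are none. Stop if $\gamma^k=\mu^k$.

(iii) Divide $S^k$ into finitely many polytopes with union $S^k$ and disjoint interiors, using rectangles if $(\mathrm P_2)$ is employed. Solve the relaxation on each piece, and obtain $\mathcal R_{k+1}$ from $\mathcal R_k$ by replacing $S^k$ with its pieces.

### 4.2. Exhaustiveness

The division process is *exhaustive* if every infinite nested sequence of polytopes that it generates has exactly one common point. Bisection of a longest edge, of simplices or of rectangles, is the usual example.

### 4.3. Convergence of (GOA)

**Theorem 4.1** ([6, Theorem 4.3]). *Suppose that (P) has an optimal solution and that (GOA), with either relaxation and an exhaustive division process, produces an infinite sequence $\{x^k\}$. Then each accumulation point of $\{x^k\}$ is a global optimal solution of (P).*

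*Proof.* Let $x^k\to x^*=(z^*,\lambda^*,w^*)$ along an infinite index set $K$. Since $\Gamma$ is closed, $x^*\in\Gamma$. It remains to show that $f(z^*,\lambda^*)\le f^*$ and $(\lambda^*)^\top w^*=0$.

(a) *The value.* Let $\hat x=(\hat z,\hat\lambda,\hat w)$ be optimal for (P). For each $k$ the members of $\mathcal R_k$ cover $W$, so some $S\in\mathcal R_k$ contains $\hat w$. If $\hat\lambda_j>0$, then $\hat w\in S\cap H_j$. Hence $\hat x\in F(S)$ by Lemma 3.1, and

$$
f(z^k,\lambda^k)=\mu^k\le\mu(S)\le f^*. \tag{4.1}
$$

By continuity, $f(z^*,\lambda^*)\le f^*$.

(b) *A branch shrinking to $w^*$.* Define the parent of an iteration $k>1$ to be the last earlier iteration that produced $S^k$ as a piece. The iterations form a tree with root $1$. Each has finitely many children, because it produces finitely many pieces and a selected piece is removed.

The root has infinitely many descendants in $K$, and any iteration with this property has a child with this property. Following such children gives selected polytopes $T_1\supset T_2\supset\cdots$, each of which contains $S^k$ for infinitely many $k\in K$. Since $w^k\in S^k$ and $T_q$ is closed, $w^*\in T_q$ for every $q$. By exhaustiveness,

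$$
\bigcap_q T_q=\{w^*\}. \tag{4.2}
$$

(c) *Complementarity.* Suppose $\lambda^*_j>0$. For all large $k\in K$ we have $\lambda^k_j>0$, so $S^k$ meets $H_j$ by Lemma 3.1. Hence every $T_q$ meets $H_j$. The nested nonempty compact sets $T_q\cap H_j$ have a common point, which is $w^*$ by (4.2). Thus $w^*_j=0$, and $(\lambda^*)^\top w^*=0$ follows. □

The finite termination result [6, Theorem 4.6] draws on a bound for the multipliers, discussed in [6, Remark 4.4]. With such a bound as an explicit hypothesis, it follows directly.

**Corollary 4.2.** *In the situation of Theorem 4.1, suppose also that $Z$ and $\{\lambda^k\}$ are bounded. Then $\mu^k\to f^*$ and $(\lambda^k)^\top w^k\to0$. In particular, for every $\varepsilon>0$ some iterate is $\varepsilon$-optimal, meaning that $x^k\in\Gamma$, $(\lambda^k)^\top w^k\le\varepsilon$ and $f(z^k,\lambda^k)\le f^*$.*

*Proof.* The sequence $\{x^k\}$ is bounded, so by Theorem 4.1 each subsequence has a further subsequence converging to an optimal solution of (P). This gives both limits. The last assertion then follows from (4.1). □

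## 5. Illustrative Example

The proof in [6] takes a subsequence converging to $x^*$ and assumes that, after thinning, its polytopes $S^k$ are nested. Step (b) above asks only that their ancestors be nested. The following linear example shows that the distinction matters, even for $(\mathrm P_1)$ with simplicial bisection. It is not needed for the proof of Theorem 4.1.

Let $n=p=2$, $B=-I$ and $b=0$, so that $w=z$. With $\operatorname{co}$ denoting the convex hull, take

$$
Z=W=\operatorname{co}\{(0,0),(1,0),(0,1)\},\qquad
\Omega=\mathbb R^2\times[0,1]^2,\qquad
f=z_1-2z_2-2\lambda_2 .
$$

A feasible point of (P) has $z_2=0$ or $\lambda_2=0$, so its value is at least $-2$. This value is attained at

$$
x^*:\qquad z^*=w^*=(0,0),\quad \lambda^*=(0,1).
$$

Since $f$ does not depend on $\lambda_1$, Lemma 3.1 allows us to choose $x(S)$ with $\lambda_1=1$ whenever $S$ meets $H_1$. We break ties in this way.

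*The division.* For $h=1,\frac12,\frac14,\dots$ put

$$
\begin{aligned}
U_h&=\operatorname{co}\{(0,0),\ (h,0),\ (h/2,h/2)\},\\
V_h&=\operatorname{co}\{(0,0),\ (h/2,0),\ (h/2,h/2)\},\\
A_h&=\operatorname{co}\{(h/2,0),\ (h,0),\ (h/2,h/2)\}.
\end{aligned}
$$

Bisecting the longest edge of a right isosceles triangle gives two similar triangles scaled by $1/\sqrt2$, so the process is exhaustive. One half of $W$ is $U_1$, the halves of $U_h$ are $V_h$ and $A_h$, and one half of $V_h$ is $U_{h/2}$. All these triangles meet $H_2$. Using Lemma 3.1 and evaluating $z_1-2z_2$ at their vertices, we get

$$
\mu(W)=-4,\qquad \mu(U_h)=\mu(V_h)=\mu(A_h)=-2-h/2 .
$$

*The iterates.* Every $\mathcal R_k$ contains $W$, some $U_h$ or some $V_h$. Hence $\mu^k<-2\le\gamma^k$, and the algorithm never stops. By Corollary 4.2, $\mu^k\to-2$, so every generated triangle with bound below $-2$ is eventually selected. By induction this includes every $A_h$.

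Since $A_h$ misses $H_1$, its minimizer is

$$
z=w=(h/2,h/2),\qquad \lambda=(0,1).
$$

These points tend to $x^*$ as $h\to0$, so $x^*$ is an accumulation point of the iterates.

*No subsequence with nested triangles converges to $x^*$.* Such a subsequence would contain an iterate with $\lambda_1^k<1$. By the choice of minimizers, its triangle $S^k$ misses $H_1$. But $S^k$ is closed and contains all later slack vectors of the subsequence, so it contains their limit $(0,0)\in H_1$. This is a contradiction.

For the iterations that select the triangles $A_h$, step (b) produces instead the branch

$$
W\supset U_1\supset V_1\supset U_{1/2}\supset V_{1/2}\supset\cdots,
$$

whose members all meet $H_2$ and shrink to $w^*$.

## References

[1] J.F. Bard and J.T. Moore: *A Branch and Bound Algorithm for the Bilevel Programming Problem*, SIAM Journal on Scientific and Statistical Computing Vol. 11, pp. 281–292, 1990.

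[2] T. Fischer and M.E. Pfetsch: *Branch-and-Cut for Linear Programs with Overlapping SOS1 Constraints*, Mathematical Programming Computation Vol. 10, pp. 33–68, 2018.

[3] R. Horst and H. Tuy: *Global Optimization: Deterministic Approaches*, 3rd Edition, Springer-Verlag, Berlin, 1996.

[4] D. König: *Über eine Schlussweise aus dem Endlichen ins Unendliche*, Acta Scientiarum Mathematicarum (Szeged) Vol. 3, pp. 121–130, 1927.

[5] N.V. Thoai and H. Tuy: *Convergent Algorithms for Minimizing a Concave Function*, Mathematics of Operations Research Vol. 5, pp. 556–566, 1980.

[6] N.V. Thoai, Y. Yamamoto, and A. Yoshise: *Global Optimization Method for Solving Mathematical Programs with Linear Complementarity Constraints*, Discussion Paper No. 987, Institute of Policy and Planning Sciences, University of Tsukuba, 2002.

[7] N.V. Thoai, Y. Yamamoto, and A. Yoshise: *Global Optimization Method for Solving Mathematical Programs with Linear Complementarity Constraints*, Journal of Optimization Theory and Applications Vol. 124, pp. 467–490, 2005.

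[8] B. Yu, J.E. Mitchell, and J.S. Pang: *Solving Linear Programs with Complementarity Constraints Using Branch-and-Cut*, arXiv:1802.02941, 2018.
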